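# Dynamic Programming on Breadth-First Traversals in Constant MPC Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta et al. [SPAA'23] solve dynamic programming problems in trees of diameter $D$ in $O(\log D)$ rounds of the massively parallel computation model (MPC), starting from any of five input representations. We ask which representations really need this much time. We show that the *breadth-first traversal* does not, even though it scatters subtrees and paths across the input. Their hierarchical clustering can be built from it deterministically in $O(\delta^{-3})$ rounds, with $O(n^\delta)$ words per machine and $O(n)$ words in total. For every constant $0<\delta<1$, all problems covered by their framework therefore take $O(1)$ rounds on such inputs.

We also determine how accurate the order has to be. If every node is stored within $n^{\delta-\varepsilon}$ positions of its place in an unknown breadth-first order, $O(1)$ rounds still suffice, with total memory $O(n^{1+\varepsilon/3})$. At distance $n^{\delta+\varepsilon}$, no $o(\log n)$-round algorithm exists, assuming the two-cycle conjecture.

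Our main tool is an algorithm for iterating a monotone map. It improves on two further results:

1. Charalampopoulos, Gorbachev, Kociumaka, and Pissis (2026) compute the LZ77 factorization in $O(1)$ rounds and $O(n\log^* n)$ total memory for $\delta>1/2$, and ask for a fully scalable algorithm. We obtain their bounds for every constant $\delta>0$.
2. Ferreira, Guérin Lassous, Marcus, and Rau-Chaplin (2002) find a largest set of disjoint intervals in a number of rounds logarithmic in the number of machines. We need $O(1)$ rounds.

## 1 Introduction

In this work we study how the order in which a tree is stored affects the time needed to process it. We focus on breadth-first order, in which the array of parent pointers is *sorted*. Sorted pointer arrays arise in several tasks:

- Processing a tree that was written out by a queue-based search.
- Parsing a text greedily, as in LZ77 compression.
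- Selecting disjoint intervals by earliest finishing time.
- Breaking a sequence greedily into lines or bins.

In each task a single pointer is easy to compute. The difficulty is to follow a long chain of pointers that may change machines at every step.

### 1.1 Setting: MPC Model and Parent Arrays

An input of $O(n)$ words is spread over machines with $O(n^\delta)$ words of local memory, where $0<\delta<1$ is a constant. In one round a machine computes locally, and then sends and receives $O(n^\delta)$ words. Words and weights are integers of $O(\log n)$ bits, and $n$ is sufficiently large.

A rooted tree on $[n]=\{1,\dots,n\}$ is described by its *parent array* $p\colon[n]\to[n]$, in which the root points to itself. If the nodes are numbered in the order in which a queue-based search visits them, then

$$p(1)=1,\qquad p(x)<x\ \text{ for }x>1,\qquad p(1)\le p(2)\le\dots\le p(n).$$

We call an array with these properties a *BFS array*. Every BFS array is the breadth-first traversal of its tree.

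A parent array is *$k$-displaced* if there is a permutation $\sigma$ of $[n]$ such that $|\sigma(x)-x|\le k$ for all $x$ and $\sigma p\sigma^{-1}$ is a BFS array. The algorithm is not given $\sigma$.

Given node weights $w$, with weight zero at the root, the *root-path sum* of $x$ is $R(x)=\sum_{t\ge0}w(p^t(x))$. Depth is a special case.

### 1.2 Prior Work: One Running Time for All Representations

Gupta et al. [1], building on Balliu et al. [2], base their algorithms on a *hierarchical clustering*. It contracts the tree to a single cluster in $O(1)$ layers. Each cluster consists of at most $n^\delta$ elements of the previous layer, and has exactly one outgoing edge and at most one incoming edge. Edges point towards the root, which has a virtual outgoing edge.

Given the clustering, every dynamic programming problem in the sense of [1, Definition 1] is solved in $O(1)$ rounds [1, Section 5]. Examples are maximum-weight independent set and minimum-weight dominating set. There is one proviso, which we inherit. Nodes with more than $n^{\delta/2}$ children are first *split* into constant-depth trees of auxiliary nodes, and the problem must tolerate this change. By a clustering of a tree we always mean a clustering after splitting.

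Building the clustering takes $O(\log D)$ rounds in [1]. Five representations are considered there: list of edges, pointers to parents, string of parentheses, DFS-traversal, and BFS-traversal. All of them are first turned into a list of edges. The bound is optimal for lists of edges under the two-cycle conjecture, but this does not show that it is optimal for the original representation.

### 1.3 Key New Contributions: Breadth-First Order Is Enough

**Theorem 1.** *Let a rooted tree with $n$ nodes be given as a BFS array, a DFS-traversal, or a string of parentheses. A deterministic algorithm computes the other two representations, all subtree sizes and root-path sums, and a hierarchical clustering in $O(\delta^{-3})$ rounds with $O(n)$ total memory.*

The new case is the BFS array. In the other two representations every subtree is contiguous, and standard ideas suffice. The BFS case has the following consequence.

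**Theorem 2.** *Let $f\colon[n]\to[n]$ be nondecreasing, with $f(x)>x$ for $x<n$. The orbit $1,f(1),f^2(1),\dots,n$ can be listed deterministically in $O(\delta^{-3})$ rounds with $O(n)$ total memory.*

The hidden constants in these two theorems do not depend on $\delta$. The proofs also allow $\delta$ to vary with $n$ as long as $n^\delta\ge\log n$, and the clustering then has $O(1/\delta)$ layers. In particular, local memory $2^{\omega(\log^{2/3}n)}$ already gives $o(\log n)$ rounds.

The third theorem shows that the tolerable displacement is essentially the size of the local memory.

**Theorem 3.** *Let $\varepsilon>0$ be a constant. Consider the task of computing all root-path sums, or a hierarchical clustering, from a parent array.*

*(a) If $\varepsilon\le\delta$ and the array is $n^{\delta-\varepsilon}$-displaced, both tasks can be solved deterministically in $O(\varepsilon^{-3})$ rounds with $O(n^{1+\varepsilon/3})$ total memory.*

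*(b) Under the two-cycle conjecture, neither task can be solved in $o(\log n)$ rounds on $n^{\delta+\varepsilon}$-displaced arrays. This holds even with polynomially many machines, and even if the nodes are sorted by depth.*

*(c) For $\delta<1/2$, the same conditional lower bound holds for parent arrays obtained from a BFS array by exchanging disjoint pairs of adjacent entries.*

In (a), pointers are updated when nodes move, so the tree stays the same. In (c), they are not updated, and small errors accumulate along paths. Part (b) also shows that sorting by depth with arbitrary ties, as in [1, Section 6.3], gives a weaker representation than a true breadth-first order.

| Task | Prior work | This work |
|---|---|---|
| Clustering, BFS array | $O(\log D)$ [1] | $O(1)$ |
| Clustering, $n^{\delta-\varepsilon}$-displaced array | $O(\log D)$ [1] | $O(1)$, total memory $O(n^{1+\varepsilon/3})$ |
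| LZ77, total memory $O(n\log^*n)$ | $O(1)$ for $\delta>1/2$ [3] | $O(1)$ for all $\delta$ |
| Largest set of disjoint intervals | $O(\log P)$ on $P$ machines [4] | $O(1)$ |

*Table 1: Rounds for constant $\delta$ and $\varepsilon$. Our total memory is linear unless stated otherwise.*

### 1.4 Three-Step Approach

Ordinary pointer jumping replaces a map $f$ by $f^2$. We replace it by $f^L$, where $L=n^{\Omega(1)}$. To do so, we unroll $L$ applications of $f$ into a layered forest and proceed as follows.

1. We **coarsen** $f$ by merging blocks of $L$ consecutive positions. The coarse map is monotone, and we recursively compute the depth-first order of its unrolled forest.
2. We **lift** this order to the unrolled forest of $f$. Across any cut of the lifted order, the pointers have only few distinct targets.
3. We **resolve** all paths by merging small summaries of intervals of this order.

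The true paths need not stay close to the coarse paths, because $f$ may magnify a rounding error enormously. The coarse solution only decides which nodes are stored together.

All powers of a monotone map are monotone, so the procedure can be repeated. After $O(1)$ repetitions every pointer has reached the root. In short:

> The depth-first order of a coarse copy of a monotone map tells us how to distribute the exact map over the machines.

### 1.5 Technicality: Linear Total Memory

Unrolling multiplies the memory by $L$. For BFS arrays we avoid this cost in Section 4. We find approximate levels, contract groups of $L$ levels, and repair the result into a BFS array of length $O(n/L)$. This array is short enough to unroll.

### 1.6 Further Discussion on Related Work

**Holm and Tětek; Chang and Zheng.** The closest techniques concern planar graphs with a given straight-line drawing. Holm and Tětek [5] solve connectivity and minimum spanning forest in $O(1)$ rounds for $\delta>2/3$. Chang and Zheng [6] do so for every constant $\delta$, and also compute $(1+\varepsilon)$-approximate distances. We share with these works the idea of separating the input by examining a coarse version of it.

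A BFS array has a simple plane drawing: each edge leaves above the array, goes around its left end, and arrives from below (cf. [7]). We therefore expect that the recursion of [6] could be adapted to give some constant bound in Theorems 1 and 2, although exact depths and traversals are not among its stated results. That recursion makes two consecutive calls per level, so a direct count of its rounds is exponential in $1/\delta$. Our bound is polynomial in $1/\delta$. Our method also handles displaced arrays, for which this drawing can have crossings everywhere.

**Charalampopoulos, Gorbachev, Kociumaka, and Pissis.** The work [3] constructs suffix arrays in $O(1)$ rounds for every constant $\delta$. LZ77 is the one application there that is not fully scalable, and the obstacle is the chaining of phrases. We remove this obstacle and use their suffix array construction unchanged.

**Other related work.** It is well known that bracketed trees are easy to process in parallel [9, 10], and our clustering step is a variant of the bridge decomposition of Gazit, Miller, and Teng [8]. We claim no novelty for these parts. Repeated coarsening of sorted lists is reminiscent of fractional cascading [11]. The lower bounds adapt standard connections between cycles, permutation products, and list problems [12, 13].

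## 2 Preliminaries

Sorting and prefix sums, for any associative operation, on $O(n^2)$ items take $O(1/\delta)$ rounds deterministically, with memory linear in the number of items [14, 15]. Within the same bounds we can aggregate by key, find predecessors, and perform concurrent array lookups. We use these *primitives* freely. Memory bounds for subroutines omit an additive $O(n^\delta)$.

**Lemma 4.** *For an array of length $O(n)$, we can find the nearest smaller value on each side of every entry, and answer $O(n)$ range minimum queries, in $O(\delta^{-2})$ rounds with $O(n)$ memory.*

*Proof.* Build an $\lfloor n^\delta\rfloor$-ary tree over the array. Give each internal node a table of the minima below its children. A query of either kind is answered by walking up and down the tree and consulting $O(1/\delta)$ tables.

To advance all queries by one step, sort the queries and the table entries together by table. Each machine then holds all the tables that its queries need, except possibly the first and the last. It fetches these two by lookups. ∎

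## 3 Pointer Jumping with Long Strides

### 3.1 Definitions

For $f\colon[m]\to[m]$, write $F(x)=\max_{y\le x}f(y)$. We say that $f$ is *$\kappa$-monotone* if, for every $x$, the set $\{f(z):z>x\}$ has at most $\kappa$ elements that are at most $F(x)$. A nondecreasing map is $1$-monotone.

**Lemma 5.** *If $p$ is $k$-displaced for an integer $k\ge0$, then every power of $p$ is $(4k+1)$-monotone.*

*Proof.* Let $f=p^t$, so that $\sigma f\sigma^{-1}$ is nondecreasing. Choose $y\le x$ with $f(y)=F(x)$. If $z>x+2k$, then $\sigma(z)>\sigma(y)$. Hence $\sigma(f(z))\ge\sigma(f(y))$, and so $f(z)\ge F(x)-2k$. Such $z$ give at most $2k+1$ values that are at most $F(x)$. There are at most $2k$ other $z>x$. ∎

Throughout this section we fix $\kappa\ge1$ and $0<\eta\le\delta/3$, and we assume that

$$L=\lfloor n^\eta\rfloor\quad\text{satisfies}\quad \kappa L^3=O(n^\delta).$$

In a rooted forest, each non-root node has an *arc* to its parent, which is the *head* of the arc. To *resolve* a weighted forest is to tell each node its root and its root-path sum.

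A *cut* of a linear order splits the nodes into a prefix and a suffix. The *width* of the order is the maximum, over all cuts, of the number of distinct heads of arcs that cross the cut in either direction.

### 3.2 Resolving a Forest in a Narrow Order

**Lemma 6.** *Given a forest with $m=O(n^2)$ nodes and an order of width $W=O(\kappa L^2)$, we can resolve the forest in $O(1/\eta)$ rounds with $O(m)$ memory.*

*Proof.* Sort the nodes and name them by their ranks. Let each node learn the ranks of its parent and of its first and last child.

For an interval $I$ of the order, let $\mathrm{In}(I)$ be the nodes in $I$ with a child outside $I$. Let $\mathrm{Out}(I)$ be the nodes outside $I$ with a child in $I$. Each of these nodes is the head of an arc that crosses one of the two cuts bounding $I$. So the two sets together have at most $2W$ elements.

The *summary* of $I$ lists $\mathrm{Out}(I)$ and, for each $v\in\mathrm{In}(I)$:

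- the first and last child of $v$;
- the first node outside $I$ on the path from $v$, or the root if the path stays in $I$;
- the weight of the path up to that node.

Split the order into intervals of $\lfloor n^\delta\rfloor$ nodes. Build an $L$-ary tree of machines over these intervals. It has height $O(1/\eta)$ and uses $O(m)$ memory.

*From bottom to top.* Leaves compute their summaries locally. Suppose that $I$ is the union of its subintervals $I_1,\dots,I_L$. Then $\mathrm{In}(I)\subseteq\bigcup_j\mathrm{In}(I_j)$ and $\mathrm{Out}(I)\subseteq\bigcup_j\mathrm{Out}(I_j)$, and membership can be tested from the stored ranks. A path that leaves $I_j$ arrives either in $\mathrm{Out}(I)$ or in some $\mathrm{In}(I_{j'})$. Thus the summaries of the $I_j$ suffice to follow it until it ends or leaves $I$. They occupy $O(LW)=O(n^\delta)$ words, so one machine computes the summary of $I$.

*From top to bottom.* The machine of $I$ receives the final answers for $\mathrm{Out}(I)$, which is empty at the top. From the stored summaries it obtains the answers for every $\mathrm{In}(I_j)$. It then knows the answers for every $\mathrm{Out}(I_j)$ and sends them down. The leaves finish locally.

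Each level of either pass takes $O(1)$ rounds. ∎

### 3.3 Constructing a Narrow Order

The *unrolled forest* $U(f)$ of $f\colon[m]\to[m]$ has the nodes $(x,t)$ for $x\in[m]$ and $0\le t\le L$. For $t<L$, the parent of $(x,t)$ is $(f(x),t+1)$. The nodes with second coordinate $t$ form *column* $t$.

The root above $(x,t)$ is $(f^{L-t}(x),L)$. Resolving $U(f)$ therefore gives the *power table* of $f$, that is, all values $f^s(x)$ with $0\le s\le L$.

For a nondecreasing map $g$, the *sweep* of $g$ is the preorder of $U(g)$ in which roots and siblings are visited by increasing first coordinate.

**Lemma 7.** *The sweep visits each column in increasing order. If a prefix of the sweep contains $b_t$ nodes of column $t$, then for all $t<L$,*

$$b\le b_t\ \Rightarrow\ g(b)\le b_{t+1},\qquad\qquad b>b_t\ \Rightarrow\ g(b)\ge b_{t+1}.$$

*Proof.* The first claim follows by downward induction on $t$. For $b<b'$, the nodes $(b,t)$ and $(b',t)$ are either siblings, or their parents have disjoint subtrees and $g(b)<g(b')$.

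A prefix of a preorder is closed under taking parents, which gives the first implication. The node $(b,t)$ lies in the subtree of $(g(b),t+1)$, so it precedes $(c,t+1)$ for every $c>g(b)$. If $(b,t)$ is outside the prefix, then so are all of these nodes. This gives the second implication. ∎

Now let $f\colon[m]\to[m]$ be arbitrary. Position $x$ belongs to *block* $\beta(x)=\lceil x/L\rceil$. Define the *coarse map*

$$\hat f(b)=\max\{\beta(f(x)):\beta(x)\le b\}.$$

It is a nondecreasing map on $[\lceil m/L\rceil]$, and it is computed by prefix maxima. The *lifted order* of $U(f)$ sorts the nodes $(x,t)$ by the position of $(\beta(x),t)$ in the sweep of $\hat f$, breaking ties by $x$.

**Lemma 8.** *If $f$ is $\kappa$-monotone, the lifted order has width at most $L(2L+\kappa+2)$.*

*Proof.* First consider a cut that comes from a cut of the sweep of $\hat f$. Its prefix consists of the nodes $(x,t)$ with $\beta(x)\le b_t$, where the $b_t$ satisfy Lemma 7 for $g=\hat f$.

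No arc leaves the prefix. Indeed, $\beta(x)\le b_t$ implies $\beta(f(x))\le\hat f(\beta(x))\le b_{t+1}$.

Fix $t<L$, and suppose that the arc from $(z,t)$ enters the prefix. Then $\beta(z)\ge b$, where $b=b_t+1$. Let $x$ be the last position of block $b$. By Lemma 7,

$$\beta(f(z))\le b_{t+1}\le\hat f(b)=\beta(F(x)),$$

so $f(z)<F(x)+L$. The positions $z$ in block $b$ give at most $L$ heads. The positions $z>x$ give at most $\kappa$ heads with $f(z)\le F(x)$, and fewer than $L$ other heads. Summing over $t$, the cut has at most $L(2L+\kappa)$ heads.

Every other cut is obtained from such a cut by moving fewer than $L$ nodes across it. Moving a node adds at most two heads: the node itself and its parent. ∎

### 3.4 One Stride

**Lemma 9.** *Let $m\le n$. In $O(\eta^{-2})$ rounds with $O(Lm)$ memory we can compute*

*(i) the sweep of a nondecreasing map on $[m]$, and*

*(ii) the power table of a $\kappa$-monotone map on $[m]$.*

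*Proof.* Given the sweep of $\hat f$, Lemmas 8 and 6 resolve $U(f)$ in $O(1/\eta)$ rounds, for any weights. So (ii) follows from (i).

For (i), let $g$ be nondecreasing. The case $m=1$ is trivial. Otherwise, compute the sweep of $\hat g$ recursively, and resolve $U(g)$ to obtain the power table of $g$. The subtree of $(y,t)$ has size

$$\bigl|\{(x,s):0\le s\le t,\ g^s(x)=y\}\bigr|.$$

All these sizes are found by sorting the table by $(g^s(x),s)$ and taking prefix sums.

Give each non-root node a weight equal to one plus the total subtree size of its earlier siblings, and resolve $U(g)$ again. The position of a node in the sweep is one plus its root-path sum plus the total size of the earlier trees.

The recursion has $\lceil\log_Lm\rceil=O(1/\eta)$ levels with one recursive call each. Each level takes $O(1/\eta)$ rounds, and the instance sizes decrease geometrically. ∎

### 3.5 Reaching the Root

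**Lemma 10.** *Let $p$ be a parent array of length $m\le n$, all of whose powers are $\kappa$-monotone. All root-path sums and subtree sizes can be computed in $O(\eta^{-3})$ rounds with $O(Lm)$ memory.*

*Proof.* After phase $i$ we store $f_i=p^{L^i}$ and

$$R_i(x)=\sum_{0\le t<L^i}w(p^t(x)),\qquad N_i(v)=\bigl|\{(x,t):0\le t<L^i,\ p^t(x)=v\}\bigr|.$$

Initially $f_0=p$, $R_0=w$, and $N_0=1$. Lemma 9 gives the power table of $f_i$. The primitives then evaluate

$$f_{i+1}=f_i^L,\qquad R_{i+1}(x)=\sum_{s=0}^{L-1}R_i(f_i^s(x)),\qquad N_{i+1}(v)=\sum_{s=0}^{L-1}\ \sum_{y:\,f_i^s(y)=v}N_i(y).$$

After $O(1/\eta)$ phases we have $L^i\ge m$. At that point $R_i=R$, and $N_i(v)$ is the subtree size of every non-root node $v$. All numbers have $O(\log n)$ bits. ∎

## 4 Reducing the Total Memory

**Lemma 11.** *All root-path sums of a BFS array of length $n$ can be computed in $O(\delta^{-3})$ rounds with $O(n)$ memory.*

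We prove the lemma in three steps. We use Section 3 with $\kappa=1$ and $\eta=\delta/3$, so that Lemmas 9 and 10 need only $O(n)$ memory on arrays of length $O(n/L)$. Note that depth is nondecreasing along any BFS array, because all powers of the array are nondecreasing.

### 4.1 Finding Approximate Levels

Let $p$ be the input. Its coarse map satisfies $\hat p(b)\le b$. Put $q(1)=1$ and $q(b)=\min\{\hat p(b),b-1\}$ for $b>1$. Then $q$ is a BFS array with $q\le\hat p\le q+1$. We compute its depths by Lemma 10.

The *tier* $\lambda(x)$ of a node $x$ is the depth of $\beta(x)$ in $q$. Tiers are consecutive intervals of blocks, and tier $0$ is block $1$. For $x$ in a block $b>1$, monotonicity of $p$ gives

$$q(b-1)\le\hat p(b-1)\le\beta(p(x))\le\hat p(b)\le q(b)+1.\tag{1}$$

Call the arc from $x$ *regular* if $\lambda(p(x))=\lambda(x)-1$. We need two facts:

- **(T1)** Every node satisfies $\lambda(p(x))\ge\lambda(x)-2$.
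- **(T2)** Every irregular arc has an endpoint in the first block of a tier.

Both are trivial in block $1$. For $b>1$, block $b-1$ has tier at least $\lambda(x)-1$, so (1) gives (T1). If $b$ is not the first block of its tier $d$, then $q(b-1)$ and $q(b)$ both have tier $d-1$. By (1), $p(x)$ then lies in tier $d-1$ or in the first block of tier $d$. This gives (T2).

### 4.2 Contracting Slabs

By averaging, there is a residue $r$ such that the tiers congruent to $r$ or $r-1$ modulo $L$ contain at most $2n/L$ nodes. We find one with the primitives. Let $a_1<\dots<a_h$ be the last nodes of the tiers congruent to $r$, omitting node $n$. Put $a_0=1$ and $a_{h+1}=n$. For $0\le i\le h$, define the *slab* $J_i$ and its *exit interval* $E_i$ by

$$J_i=\{a_i+1,\dots,a_{i+1}\},\qquad E_i=\{p(a_i+1),\dots,a_i\}.$$

Each slab meets at most $L$ tiers. By monotonicity, an arc that leaves $J_i$ has its head in $E_i$.

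We have $E_0=\{1\}$. For $i\ge1$, (T1) places $E_i$ in the tiers $\lambda(a_i)$ and $\lambda(a_i)-1$. It follows that $\sum_{i\ge1}|E_i|\le2n/L$, that $E_1\subseteq J_0\cup\{1\}$, and that $E_i\subseteq J_{i-1}$ for $i\ge2$.

For $x>1$, let $e(x)$ be the first node outside the slab of $x$ on the path from $x$, and let $\omega(x)=R(x)-R(e(x))$. Put $e(1)=1$ and $\omega(1)=0$. To compute $e$ and $\omega$, it suffices to delete the arcs that leave slabs, resolve the remaining forest, and follow one more arc.

We order this forest slab by slab. In a slab whose largest tier is $d$, identify $x$ with the node $(x,d-\lambda(x))$ of $U(p)$, and use the lifted order. Regular arcs become arcs of $U(p)$, so by Lemma 8 they contribute $O(L^2)$ heads to any cut. By (T2), the irregular arcs inside a slab have at most $2L^2$ heads altogether. The width is therefore $O(L^2)$.

We never build $U(p)$. The sort key of $x$ needs only one lookup in the sweep of $\hat p$, which Lemma 9 computes with $O(n)$ memory. Lemma 6 now gives $e$ and $\omega$ with $O(n)$ memory.

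### 4.3 Restoring Breadth-First Order

For $i\ge1$, the map $e\colon E_i\to E_{i-1}$ need not be nondecreasing. We show that it becomes nondecreasing after a rotation of $E_i$.

Let $\tau(x)=\min\{t\ge0:p^t(x)\le a_{i-1}\}$. This function is nondecreasing, and $e(x)=p^{\tau(x)}(x)$ on $E_i$. For any $x,y\in E_i$ we have

$$p(y)\le p(a_i+1)\le x,\tag{2}$$

and hence $\tau(y)\le\tau(x)+1$. So $\tau$ has one value $\tau_0$ on a prefix $A_i$ of $E_i$, and the value $\tau_0+1$ on the possibly empty remainder $B_i$. We find this split by running Section 4.2 with unit weights as well.

The map $e$ is nondecreasing on each of the two parts. For $x\in A_i$ and $y\in B_i$, (2) gives

$$e(y)=p^{\tau_0}(p(y))\le p^{\tau_0}(x)=e(x).$$

Thus $e$ is nondecreasing when $B_i$ is listed before $A_i$.

Form a new array from fresh copies of these sets, in the order

$$E_0,\quad B_1',A_1,B_1,\quad B_2',A_2,B_2,\quad\dots,\quad B_h',A_h,B_h.$$

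Here $B_i'$ is a second copy of $B_i$, and the segment $A_i,B_i$ represents $E_i$. The pointers are as follows:

- A node $x$ in $B_i'$ or $A_i$ points to the representative of $e(x)$ in $E_{i-1}$, and has weight $\omega(x)$.
- A node in $B_i$ points to its copy in $B_i'$, and has weight zero.

The pointers from $B_i',A_i$ are nondecreasing. The pointers from $B_i$ are increasing, and their targets lie after the representatives of $E_{i-1}$ and before those of $E_i$. Every pointer goes backwards. We have therefore built a BFS array of length at most $4n/L+1$.

By induction on $i$, each representative has the same root-path sum as its original node. Lemma 10 computes these sums with $O(n)$ memory. Finally, every node evaluates $R(x)=\omega(x)+R(e(x))$. This proves Lemma 11. ∎

## 5 From Traversals to a Hierarchical Clustering

### 5.1 Converting the Representations

Preorder numbers and subtree sizes assign nested intervals to the nodes. Sorting their endpoints gives the string of parentheses.

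**BFS array → parentheses.** Define $p_*(y)=\max\{x:p(x)\le y\}$, which the primitives compute. This map is nondecreasing, with $p_*(y)>y$ for $y<n$ and $p_*(n)=n$. Reversing the indices turns it into a BFS array. Lemma 11 therefore computes

$$\Phi(y)=\sum_{t\ge0}\bigl(n-p_*^t(y)\bigr).$$

We have $p^t(x)\le y$ if and only if $x\le p_*^t(y)$. So a node $v>1$ has $p_*^t(v)-p_*^t(v-1)$ descendants at distance $t$, and its subtree size is $\Phi(v-1)-\Phi(v)$. One more application of Lemma 11, with the sibling weights from the proof of Lemma 9, gives the preorder numbers.

**DFS-traversal → parentheses.** Here the input is the parent array in preorder. Node $v$ is a leaf unless $p(v+1)=v$. In that case its subtree ends just before the first $j>v+1$ with $p(j)<p(v+1)$, or at $n$ if there is no such $j$. Lemma 4 finds these positions.

**Parentheses → both traversals.** Prefix sums give depths and preorder numbers. Sorting the parentheses by depth and position puts matching pairs next to each other, which gives subtree sizes. The parent of a node is the last earlier node whose depth is smaller by one. This yields the DFS-traversal, and renumbering by (depth, preorder number) yields the BFS array. Root-path sums are prefix sums, with $w(v)$ at the opening and $-w(v)$ at the closing parenthesis of $v$.

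### 5.2 Constructing the Clustering

**Lemma 12.** *From a string of parentheses we can compute a hierarchical clustering with $O(1/\delta)$ layers in $O(\delta^{-2})$ rounds with $O(n)$ memory.*

*Proof.* Put $\Delta=\lfloor n^{\delta/2}\rfloor$ and $M=\lfloor n^\delta/2\rfloor$. At every node with more than $\Delta$ children, divide the children into consecutive groups of $\Delta$, the last possibly smaller, and enclose each group in a new pair of parentheses. After $O(1/\delta)$ repetitions, there are $O(n)$ nodes with at most $\Delta$ children each.

Suppose that the current tree has $m$ nodes. If $m\le n^\delta$, it becomes the final cluster. Otherwise, *sample* the nodes with preorder numbers $1,M+1,2M+1,\dots$. *Mark* a node if it is sampled, or if at least two of its children have a sampled node in their subtrees. At most $2\lceil m/M\rceil$ nodes are marked. Each connected component of unmarked nodes becomes a cluster. A marked node is kept; if it is itself an earlier cluster, it is wrapped in a singleton cluster.

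Every marked node has a sample in its subtree. If a component had two incoming edges, the lowest common ancestor of their tails would lie in the component and would be marked, a contradiction. So a component is a subtree with at most one subtree removed. It occupies at most two sample-free intervals of the preorder, and has fewer than $2M\le n^\delta$ nodes.

The top of each component is a child of a marked node. The contracted tree therefore has at most $2(\Delta+1)\lceil m/M\rceil=O(m/n^{\delta/2})$ nodes, again with at most $\Delta$ children each. Hence there are $O(1/\delta)$ layers, of total size $O(n)$.

The marks are computed from the preorder intervals. To contract, erase the parentheses of all unmarked nodes whose parent is unmarked. Each erased node joins the innermost surviving pair that encloses it, which is found in the same way as a parent. A layer thus takes $O(1)$ primitives. ∎

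*Proof of Theorem 1.* Combine Section 5.1 with Lemma 12. ∎

*Proof of Theorem 2.* Reversing the indices turns $f$ into a BFS array, and the orbit into the path from node $n$ to the root. A node is on this path if and only if its preorder interval contains the preorder number of $n$. Theorem 1 provides the intervals. ∎

*Proof of Theorem 3(a).* Put $\kappa=4\lfloor n^{\delta-\varepsilon}\rfloor+1$ and $\eta=\varepsilon/3$, so that $\kappa L^3=O(n^\delta)$. Lemmas 5 and 10 give root-path sums and subtree sizes within the stated bounds. A second run with sibling weights gives a preorder. Then apply Lemma 12. ∎

## 6 Conditional Lower Bounds

We use the two-cycle conjecture in its usual form (see [1, 13]). It states that, for every constant $\gamma<1$, no algorithm with $O(N^\gamma)$ local memory and polynomially many machines distinguishes one cycle of length $N$ from two cycles of length $N/2$ in $o(\log N)$ rounds.

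**Lemma 13.** *Let $c>0$ and $0<\gamma<1$ be constants. Under the conjecture, $\ell=\lceil u^c\rceil$ permutations of $[u]$ cannot be multiplied in $o(\log u)$ rounds with $O(u^\gamma)$ local memory and polynomially many machines.*

*Proof.* Given a two-cycle instance, number its $u=2N$ directed edges. Let $\pi$ send $(a,b)$ to $(b,a')$, where $a'$ is the other neighbor of $b$. Then $\pi^{N/2}$ is the identity if and only if there are two cycles.

The number $N/2$ has $O(1)$ digits in base $\ell$. Horner's rule therefore computes $\pi^{N/2}$ with $O(1)$ products of at most $\ell$ permutations each. Shorter products are padded with identities. ∎

It suffices to prove Theorem 3(b) and (c) for root-path sums, because a clustering yields them in $O(1)$ rounds by [1, Section 5]. In that framework, label each edge with the root-path sum of its head. Summarize a cluster by the weight of the path between its incoming and outgoing edges, and give auxiliary nodes weight zero.

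Given permutations $\pi_1,\dots,\pi_s$ of $[u]$, build the following tree. It has a root, followed by nodes $(j,t)$ for $j\in[u]$ and $0\le t\le s$, stored in order of $(t,j)$. Node $(j,0)$ is a child of the root and has weight $j$. For $t\ge1$, node $(j,t)$ has parent $(\pi_t(j),t-1)$ and weight zero. Pad the tree to $n$ nodes with a path below its last node. The array is built in $O(1)$ rounds, it is sorted by depth, and

$$R((j,s))=(\pi_1\circ\dots\circ\pi_s)(j).$$

*Proof of Theorem 3(b).* Decreasing $\varepsilon$ only shrinks the class of inputs, so assume that $\mu=\delta+\varepsilon<1$. Given $u$, choose $n$ with $\lfloor n^\mu\rfloor=u$. Fix $c>0$ with $\mu(1+c)<1$. The tree for $\ell=\lceil u^c\rceil$ permutations then fits into $n$ nodes.

Each level has at most $u$ nodes, and it occupies the same positions in every breadth-first order. So the array is $u$-displaced. The local memory is $O(u^{\delta/\mu})$ with $\delta/\mu<1$, and Lemma 13 applies. ∎

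*Proof of Theorem 3(c).* We first write any permutation $\pi$ of $[u]$ as a product of $2u$ factors, each consisting of disjoint adjacent transpositions.

Run insertion sort on $\pi(1),\dots,\pi(u)$. Item $i$ moves left by $z_i=|\{j<i:\pi(j)>\pi(i)\}|$ places, using the swaps $(a,a+1)$ for $a=i-1,\dots,i-z_i$. Together, all swaps take position $i$ to position $\pi(i)$.

Schedule swap $(a,a+1)$ of item $i$ at time $2i-a\in[2u]$. The swaps of one item keep their order. If swaps at $a$ and $a'$ of items $i<i'$ share a position, then $|a-a'|\le1$, and so $2i-a<2i'-a'$. Hence only disjoint swaps are reordered or performed simultaneously, and the product is unchanged. With polynomial total memory, the numbers $z_i$ and the factors are computed in $O(1)$ rounds.

Now fix $\mu\in(\delta,1/2)$ and $c>0$ with $\mu(2+c)<1$, and choose $n$ with $\lfloor n^\mu\rfloor=u$. Factor each of the $\ell$ input permutations, and build the tree for the $2u\ell$ factors. It has $O(u^{2+c})\le n$ nodes before padding.

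If all factors were the identity, the parent array would be a BFS array. The actual array differs from that one by exchanges of disjoint pairs of adjacent entries. Lemma 13 applies as before. ∎

## 7 Further Applications

### 7.1 LZ77 Factorization

For a text $T[1..n]$, let $\mathrm{LPF}[i]$ be the length of the longest prefix of $T[i..n]$ that also starts at an earlier position, with overlaps allowed. The LZ77 phrases start at the positions at most $n$ in the orbit of $1$ under

$$f(i)=i+\max\{1,\mathrm{LPF}[i]\},\qquad f(n+1)=n+1.$$

The suffix array lists the starting positions of the suffixes in lexicographic order. The LCP array gives the lengths of the common prefixes of neighbors in this list. By [3, Theorem 1.1], both can be computed deterministically, for every constant $\delta$, in $O(1)$ rounds with $O(n\log^*n)$ total memory. Alternatively, they can be computed in $O(\alpha(n))$ rounds with $O(n)$ total memory, where $\alpha$ is the inverse Ackermann function.

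**Corollary 14.** *Given the suffix array and the LCP array, the exact LZ77 factorization can be computed deterministically in $O(\delta^{-3})$ rounds with $O(n)$ total memory. From the text alone, for every constant $0<\delta<1$, it can be computed in $O(1)$ rounds with $O(n\log^*n)$ total memory, or in $O(\alpha(n))$ rounds with $O(n)$ total memory.*

*Proof.* Among the suffixes that start before $i$, the longest common prefix with suffix $i$ is attained by the nearest one to the left or to the right of $i$ in the suffix array [16]. These two candidates are nearest smaller values, and their common prefix lengths are range minima in the LCP array. Lemma 4 thus gives $\mathrm{LPF}$, together with an earlier occurrence wherever $\mathrm{LPF}[i]>0$.

Dropping the first character of a match shows that $\mathrm{LPF}[i+1]\ge\mathrm{LPF}[i]-1$. Hence $f$ is nondecreasing, and Theorem 2 lists the phrases. ∎

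This answers the second open question of [3, Section 1.4].

### 7.2 Interval Scheduling and Line Breaking

**Corollary 15.** *The following can be computed deterministically in $O(\delta^{-3})$ rounds with $O(n)$ total memory:*

*(i) a largest pairwise disjoint subfamily of $n$ closed intervals;*

*(ii) a partition of a sequence of $n$ integers from $[0,C]$ into the fewest consecutive parts of sum at most $C$.*

*Proof.* For (i), sort the intervals $[l_i,r_i]$ by right endpoint, and let $f(i)$ be the least $j$ with $l_j>r_i$. For (ii), let $f(i)$ be the least $j$ such that the entries $i,\dots,j$ sum to more than $C$. In both cases put $f(i)=n+1$ if there is no such $j$, and put $f(n+1)=n+1$.

The first map is computed by searching the prefix maxima of the $l_j$, and the second by searching the prefix sums. Both are nondecreasing, with $f(i)>i$ for $i\le n$. In each case the orbit of $1$ is the classical optimal greedy solution, and Theorem 2 lists it. ∎

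## 8 Conclusions

Three of the five tree representations in [1] allow dynamic programming in a constant number of rounds. For breadth-first order, the reason is that monotonicity survives both coarsening and iteration. Under the two-cycle conjecture, and allowing slightly superlinear total memory, the amount by which nodes may be displaced is the local memory size up to a factor $n^{\varepsilon}$, for any constant $\varepsilon>0$.

Two questions remain open. Can the $O(\delta^{-3})$ bound be reduced to the $O(1/\delta)$ rounds needed for sorting? Can displaced arrays be handled with linear total memory?
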